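# LIMIT LAWS FOR THE LOCAL MINIMA AND EXACT FITS OF NONLINEAR REGRESSION QUANTILES WITH APPLICATIONS TO OTHER PIECEWISE SMOOTH CRITERIA

Claude

*Autonomous unpublished manuscript*

This paper counts the local minima and the exactly fitted observations of nonlinear regression quantiles. We treat continuous, piecewise smooth losses with bounded derivatives and a fixed number of parameters, under density and nonlattice conditions. A nondegenerate critical point of the expected criterion splits into a finite random cluster of stationary points of diameter $O_p(1/n)$. We find the limit law of the cluster and explicit formulas for its mean numbers of stationary points and local minima. For regression quantiles near a population minimum, the answer depends on a curvature matrix $H$, which vanishes under correct specification. Uniqueness holds asymptotically if and only if $H$ is positive semidefinite. All stationary points asymptotically fit as many observations as there are parameters if and only if $H=0$. When $H\ne0$, the quantile level $\alpha$ must keep $n\alpha$ away from the integers. The observations are independent, or conditionally independent given an ergodic sequence. This covers regular transformations of long range dependent Gaussian errors whose spectral density is bounded away from zero. Applications are given to censored regression quantiles, $k$-means, and rectifier networks.

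## 1. INTRODUCTION

One of the oldest facts about the least absolute deviation (LAD) method is that a linear fit with $d$ parameters can be chosen to pass through $d$ observations. Koenker and Bassett (1978) extended this exact fit property to regression quantiles (RQ's). Together with convexity, it underlies their finite sample density and the rank scores of Gutenbrunner and Jurečková (1992). Knight (2008) found the limit distribution of the exactly fitted design points in possibly misspecified linear models.

The first-order theory of nonlinear regression quantiles was developed by Oberhofer (1982), Weiss (1991), and Jurečková and Procházka (1994), and for long range dependent (L.R.D.) errors by Mukherjee (2000). The last paper raises two structural questions. It notes that the definition of the estimator is ambiguous, because the minimizer need not be unique. It also states, as part of an analogy with order statistics, that the exact fit property continues to hold with probability one. That statement is not correct (see Remark 2.1), although the asymptotic representations of that paper need only an upper bound on the number of exact fits.

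Both questions are familiar in computation. Quadratic convergence of Gauss–Newton algorithms rests on a strong uniqueness condition, which requires a full set of exact fits and which can fail (Cromme, 1978; Jittorntrum and Osborne, 1980). Multiple local minima are a well-known obstacle for the censored RQ's of Powell (1986); see Womersley (1986) and Fitzenberger (1997). We know of no earlier limit theory for either phenomenon.

For smooth losses, Mei, Bai, and Montanari (2018) showed that the nondegenerate critical points of the expected criterion correspond one to one, with high probability, to those of the sample criterion. For weakly convex nonsmooth losses, Davis and Drusvyatskiy (2022) and Ruan (2024) proved convergence of subdifferentials. Such results, like asymptotic linearity, locate the stationary points but do not count them.

In this paper we show that the one-to-one correspondence fails for piecewise smooth losses, and we determine what replaces it. The assumptions are a fixed dimension, bounded derivatives, and the density and nonlattice conditions of Section 3. The Hessian of the expected criterion has the form
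$$A=H+J_+-J_-,$$
where $H$ comes from the smooth pieces, $J_+$ from the convex kinks, and $J_-$ from the concave kinks. First-order theory involves only $A$. The stationary points depend on the three terms separately. They form a cluster of diameter $O_p(1/n)$, whose limit law is given in Theorem 4.1.

When $A$ is positive definite, Theorem 4.2 gives the following consequences.

- The cluster is asymptotically a single point if and only if $J_-=0$ and $H$ is positive semidefinite.
- In that case the number of exact fits converges in distribution to a sum of independent Bernoulli variables, whose means are the eigenvalues of $A^{-1}J_+$.
- Whenever $H$ is positive semidefinite, the limit law of the number of local minima has mean $\det(I+A^{-1}J_-)$.

The last quantity exceeds one for a correctly specified censored RQ whose regressors have positive density on the censoring boundary. In Example 3 it is exponential in $d$. For nonlinear RQ's the limit law does not depend on the memory of the data, provided that the responses are conditionally independent given an ergodic sequence (Theorem 4.3). If $H\neq0$, we require that $n\alpha$ stay away from the integers.

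The proof divides the parameter space into cells of side $1/n$. On each cell the kinks are approximately Poisson hyperplanes, and a local limit theorem shows that the gradient is approximately uniform and independent of them. Local expansions of the gradient were used for linear RQ's by Koenker and Bassett (1978) and Portnoy (2012). Our formula for the means is of Kac–Rice type (Azaïs and Wschebor, 2009). Its term of top order is related to Knight's limit and to the intersection densities of Poisson hyperplanes (Schneider and Weil, 2008).

Section 2 defines the criteria and their stationary points. Section 3 states the distributional assumptions. The main results are in Section 4, and Section 5 gives examples. The Appendix proves the localization and the Poisson approximation.

## 2. NONLINEAR REGRESSION QUANTILES, PIECEWISE SMOOTH CRITERIA, AND STATIONARY POINTS

Let $h(u,x)=u_1+\tilde h(u_2,\dots,u_d,x)$, so that $d$ counts the intercept. Write $\dot h$ and $\ddot h$ for the gradient and the Hessian in $u$. An $\alpha$th nonlinear RQ minimizes
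$$\sum_{i=1}^n\rho_\alpha(Y_i-h(u,X_i)),\qquad \rho_\alpha(y):=y\{\alpha-I(y<0)\}. \tag{2.1}$$
The first-order condition at $u$ is
$$\sum_{i=1}^n\dot h(u,X_i)(\lambda_i-\alpha)=0, \tag{2.2}$$
where $\lambda_i=I(Y_i<h(u,X_i))$ if the $i$th residual is nonzero and $\lambda_i\in[0,1]$ otherwise. The numbers $1-\lambda_i$ play the role of rank scores; compare Jurečková (2008).

**Remark 2.1.** The number of exact fits can be less than $d$ even if every $d$ of the equations $Y_i=h(u,X_i)$ have a unique solution. Take $\alpha=1/2$, design points $-2,-1,0,1,2$, and
$$h(u,x)=u_1+u_2x+x^2(1-\cos u_2)/10.$$
For distinct design points, $h(u,x)-h(u,x')$ is a bijective function of $u_2$, so the solvability condition holds. For the responses $-1,1,0,1,-1$,
$$\sum_i|Y_i-h(u,X_i)|\ge4+|u_1|+0.6(1-\cos u_2),$$
and the left side equals 4 only at $u=0$. The criterion is coercive. Hence for all nearby responses the minimizers are near $0$, where only the third residual can vanish.

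We shall work with a general criterion $L_n(u):=\sum_{i=1}^n\ell(u,W_i)$, where $u$ ranges over an open ball $U\subset\mathbb R^d$ with center $\beta$. Sample spaces are Polish and all given functions are Borel.

(L.1) The function $\ell(\cdot,w)$ is continuous. There are switching functions $r_1,\dots,r_m$ and pieces $\ell_\sigma$, $\sigma\in\{0,1\}^m$, such that
$$\ell(u,w)=\ell_{\sigma(u,w)}(u,w),\qquad \sigma_j(u,w):=I(r_j(u,w)>0).$$
Their derivatives in $u$ of orders one to three are bounded in norm by a constant $B>1$. Also, $|\nabla r_j|\ge1/B$ wherever $|r_j|\le1/B$.

Let $\psi(u,w)$ and $\dot\psi(u,w)$ be the gradient and the Hessian of the piece $\ell_{\sigma(u,w)}$ at $u$. Let $D_j$ be the piece obtained from $\sigma(u,w)$ by setting $\sigma_j=1$, minus the piece obtained by setting $\sigma_j=0$. Where $|r_j|\le1/B$, define
$$a_j:=\nabla r_j,\qquad c_j:=a_j'\nabla D_j/|a_j|^2.$$
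The gradient jumps by $c_ja_j$ across the surface $r_j=0$. The kink is convex if $c_j>0$ and concave if $c_j<0$.

Call $\sigma$ *compatible* with $(u,w)$ if $\sigma_j=\sigma_j(u,w)$ whenever $r_j(u,w)\ne0$, and put
$$\partial L_n(u):=\sum_{i=1}^n\operatorname{conv}\{\nabla\ell_\sigma(u,W_i);\ \sigma\text{ compatible with }(u,W_i)\}.$$
This correspondence is upper semicontinuous and has compact convex values. We call $u$ *stationary* if $0\in\partial L_n(u)$. Every local minimizer is stationary, because a vector separating $0$ from $\partial L_n(u)$ gives a direction of descent.

Each stationary point carries two *marks*. The first is the number $Z$ of pairs $(i,j)$ with $r_j(u,W_i)=0$. The second records whether the point is a local minimizer. Finite marked sets converge if their points converge one to one and the marks eventually agree.

For (2.1) we have $m=1$, $r=h(u,X)-Y$, $\ell_\sigma=(\sigma-\alpha)r$, $a=\dot h$, and $c=1$. Stationarity is then (2.2), and $Z$ is the number of exact fits.

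## 3. DISTRIBUTIONAL ASSUMPTIONS, THE LIMIT CRITERION, AND LONG RANGE DEPENDENCE

Let $\bar P_n$ be the average of the laws of $W_1,\dots,W_n$, and put $\bar\psi_n(u):=\bar P_n\psi(u,\cdot)$. We assume the following.

(M.1) The $W_i$ are independent. For all $u\in U$, $j$, and $\delta>0$, $P(|r_j(u,W_i)|\le\delta)\le p_i\delta$, where $n^{-1}\sum_{i\le n}p_i=O(1)$ and $p_n=o(n)$.

(M.2) There is a finite measure $\nu$ on $\mathbb R^d\times\mathbb R$ such that, whenever $u_n\to\beta$ and $0<\delta_n\to0$,
$$\delta_n^{-1}\sum_j\bar P_n\{(r_j/\delta_n,a_j,c_j)\in\cdot\}\to dr\,\nu(da,dc)\quad\text{vaguely},$$
and $\bar P_n(|r_j|\le\delta_n,|r_k|\le\delta_n)=o(\delta_n)$ for $j\ne k$. Here all functions are evaluated at $u_n$.

By (L.1), $\nu$ has compact support, on which $|a|\ge1/B$. Define
$$J_\pm:=\int c^\pm aa'\,d\nu,\qquad J:=J_+-J_-.$$

(M.3) We have $\bar\psi_n(\beta)\to0$, $\bar P_n\dot\psi(\beta,\cdot)\to H$, and $n^{-1}\sum_{i\le n}\operatorname{Var}\psi(\beta,W_i)\to\Sigma$. The matrix $A:=H+J$ is nonsingular.

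An intercept can confine one coordinate of the gradient to a lattice. We therefore allow two cases, each with a group $\mathbb G$ and a measure $\omega$.

(a) $\mathbb G=\mathbb R^d$, and $\omega$ is Lebesgue measure.

(b) $\mathbb G=\Delta\mathbb Z\times\mathbb R^{d-1}$ for some $\Delta>0$. The first coordinate of every $\nabla\ell_\sigma$ lies in a fixed coset $b+\Delta\mathbb Z$. The first coordinate of $\nabla r_j$ is 1 wherever $|r_j|\le1/B$. Sample sizes tend to infinity so that $nb\to\vartheta$ modulo $\Delta$. Either $\vartheta\notin\Delta\mathbb Z$, or $H=0$ and $d\ge2$. The measure $\omega$ is the product of $\Delta$ times counting measure on $\vartheta+\Delta\mathbb Z$ and Lebesgue measure on $\mathbb R^{d-1}$.

(M.4) Case (a) or (b) holds, and for every $\theta$ outside $\mathbb G^\perp:=\{\theta;\ \theta'\mathbb G\subset2\pi\mathbb Z\}$,
$$\limsup_n\ n^{-1}\sum_{i\le n}|E\exp\{\mathrm i\theta'\psi(\beta,W_i)\}|<1.$$

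For identically distributed observations, $A$ is the Hessian of the expected loss at $\beta$; see (A.1) and Lemma A.1.

Let $\Pi$ be a Poisson process with intensity $dr\,\nu(da,dc)$. For $s,t\in\mathbb R^d$, define the limit criterion
$$\Lambda_s(t):=s't+\tfrac12t'Ht+\sum_{(r,a,c)\in\Pi}c\,(r+a't)\{I(r+a't>0)-I(r>0)\}. \tag{3.1}$$
The sum is locally finite. A point $t$ is stationary if
$$s+Ht+\sum_{p\in\Pi}\{\lambda_p-I(r_p>0)\}c_pa_p=0. \tag{3.2}$$
Here $\lambda_p\in[0,1]$ if $p$ is *active*, that is, if $r_p+a_p't=0$. Otherwise $\lambda_p=I(r_p+a_p't>0)$. Let $\mathcal S(s)$ be the marked set of stationary points, with $Z$ the number of active points of $\Pi$.

Dependence will enter through conditioning. For the criterion (2.1) we use the following conditions.

(Q.1) We have $d\ge2$, and the derivatives of $h$ in $u$ of orders one to three are bounded uniformly in $u\in U$ and $x$.

(Q.2) There is a stationary ergodic sequence $\zeta=\{\zeta_i\}$ such that $X_i$ is a fixed function of $\zeta_i$. Given $\zeta$, the $Y_i$ are independent with densities $p(\cdot\mid\zeta_i)$. For some $\delta_0>0$, the function $y\mapsto p(h(\beta,X_1)+y\mid\zeta_1)$ is continuous on $[-\delta_0,\delta_0]$ and positive at $0$, and its supremum over this interval is integrable.

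(Q.3) We have $E[\dot h(\beta,X_1)\{I(Y_1<h(\beta,X_1))-\alpha\}]=0$. The variable $\theta'\dot h(\beta,X_1)$ has no atoms unless $\theta_2=\dots=\theta_d=0$. The matrix $H+J$ is positive definite, where
$$\begin{aligned}
H&=E[\ddot h(\beta,X_1)\{I(Y_1<h(\beta,X_1))-\alpha\}],\\
J&=E[p(h(\beta,X_1)\mid\zeta_1)\,\dot h(\beta,X_1)\dot h(\beta,X_1)'].
\end{aligned}\tag{3.3}$$

The model need not be correctly specified. No moment of $Y_i$ and no rate of mixing is required. Example 1 verifies (Q.2) for L.R.D. errors.

## 4. ASYMPTOTIC DISTRIBUTIONS OF STATIONARY POINTS, LOCAL MINIMA, AND EXACT FITS

Let $U_0$ be a sufficiently small fixed closed ball centered at $\beta$. The Appendix shows that, for large $n$, $\bar\psi_n$ has a unique zero $\beta_n$ in $U_0$, and that $\beta_n\to\beta$. Let $\mathcal S_n$ be the marked set of all stationary points of $L_n$ in $U_0$.

Put $\chi(t):=\prod_{l=1}^d(1-|t_l|)^+$. For $(a_1,c_1),\dots,(a_k,c_k)$, let $\mathbf a$ be the matrix with columns $a_1,\dots,a_k$. Let $H|\mathbf a^\perp$ be the quadratic form $H$ restricted to their orthogonal complement, written in an orthonormal basis. Define
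$$V_k:=c_1\cdots c_k\,\det(\mathbf a'\mathbf a)\,\det(H|\mathbf a^\perp),\qquad V_0:=\det H.$$
A form on the zero space has determinant one and counts as positive definite.

**THEOREM 4.1.** *Assume* (L.1) *and* (M.1)–(M.4).

(i) *With probability tending to one, $\mathcal S_n$ is finite and nonempty. If $\hat\beta_n$ is drawn uniformly from $\mathcal S_n$, then*
$$\big(n^{1/2}(\hat\beta_n-\beta_n),\ n(\mathcal S_n-\hat\beta_n)\big)\Rightarrow(\xi,\mathcal S).$$
*Here $\xi\sim N_d(0,A^{-1}\Sigma A^{-1})$ is independent of the finite marked set $\mathcal S$, and for bounded continuous $F$,*
$$EF(\mathcal S)=\frac1{|\det A|}\int E\Big[\frac1{|\mathcal S(s)|}\sum_{t\in\mathcal S(s)}\chi(t)F(\mathcal S(s)-t)\Big]\omega(ds). \tag{4.1}$$

(ii) *Let $N_k$ be the number of points of $\mathcal S$ with $Z=k$, and let $M_k$ be the number of local minimizers among them. Then $N_k=0$ for $k>d$, and for $0\le k\le d$,*
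$$EN_k=\frac1{k!\,|\det A|}\int|V_k|\,d\nu^k,\qquad EM_k=\frac1{k!\,|\det A|}\int_{\mathcal P_k}V_k\,d\nu^k, \tag{4.2}$$
*where $\mathcal P_k:=\{c_1,\dots,c_k>0,\ H|\mathbf a^\perp\text{ positive definite}\}$.*

**Proof.** Apply Theorem A.1 of the Appendix to the functional $F(S)/|S|$. First take $F=1$ and let the test function $g$ there increase to one. The tightness in Theorem A.1(i) shows that (4.1) has total mass one. General $F$ then gives (i).

For (ii), fix a value of the marks, and let $N^*$ count the points of $\mathcal S$ with that value. Because $\hat\beta_n$ is drawn uniformly, passage to the limit gives, for each $l$,
$$E[N^*I(|\mathcal S|\le l)]=E[\,|\mathcal S|\,I(\text{the origin has these marks})\,I(|\mathcal S|\le l)].$$
Evaluate the right side by (4.1) and let $l\to\infty$. By Lemma A.5(i), $\mathcal S(s)$ is finite almost everywhere. Hence $|\det A|\,EN^*=\int E\sum\chi(t)\,\omega(ds)$, where the sum runs over the points of $\mathcal S(s)$ with these marks. Lemmas A.4 and A.5(ii) now give (4.2). ■

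The means in (4.2) can often be summed. For $x,y\ge0$,
$$\det(H+xJ_+-yJ_-)=\sum_{k=0}^d\frac1{k!}\int x^{k_+}y^{k_-}V_k\,d\nu^k, \tag{4.3}$$
where $k_+$ and $k_-$ count the positive and the negative numbers among $c_1,\dots,c_k$. To see this, note that $\det(H+\sum_lz_la_la_l')$ is affine in each $z_l$. The coefficient of $z_1\cdots z_k$ is
$$(-1)^k\det\begin{pmatrix}H&\mathbf a\\ \mathbf a'&0\end{pmatrix}=\det(\mathbf a'\mathbf a)\det(H|\mathbf a^\perp).$$
This proves (4.3) for finitely supported $\nu$. The integrands are continuous, so weak approximation gives the general case.

Write $N:=\sum_kN_k$ and $M:=\sum_kM_k$. These are the distributional limits of the numbers of stationary points and of local minimizers in $U_0$.

**THEOREM 4.2.** *In addition to the assumptions of Theorem* 4.1, *suppose that $A$ is positive definite.*

(i) *$P(|\mathcal S_n|=1)\to1$ if and only if $J_-=0$ and $H$ is positive semidefinite.*

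(ii) *In that case $Z$ converges in distribution to a sum of $d$ independent Bernoulli variables whose means are the eigenvalues of $A^{-1}J_+$.*

(iii) *If $H$ is positive semidefinite, then $EM=\det(I+A^{-1}J_-)$.*

(iv) *If $H$ is negative semidefinite, then $M=M_d$ almost surely and $EM=\det J_+/\det A$.*

(v) *Suppose that $J_-=0$. Then $P(Z=d\text{ at every point of }\mathcal S_n)\to1$ if and only if $H=0$.*

**Proof.** Because $N\ge1$, asymptotic uniqueness is equivalent to $EN=1$. By (4.2) and (4.3) at $x=y=1$, this holds if and only if every $V_k$ is nonnegative almost everywhere. That is clearly so if $J_-=0$ and $H$ is positive semidefinite.

Conversely, suppose that every $V_k$ is nonnegative. Then (4.3) is a nonzero polynomial with nonnegative coefficients, so it is positive for $x,y>0$. The matrix $H+xJ_+-yJ_-$ is positive definite at $(1,1)$, and by connectedness it is positive definite on the whole open quadrant. Letting $y\to\infty$ gives $J_-=0$. Letting $x\to0$ then shows that $H$ is positive semidefinite. This proves (i).

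In this case the limiting generating function of $Z$ is
$$\sum_kx^kEN_k=\det(H+xJ_+)/\det A=\det\{I+(x-1)A^{-1}J_+\},$$
and the eigenvalues of $A^{-1}J_+$ lie in $[0,1]$. This proves (ii).

If $H$ is positive semidefinite, each nonsingular restriction of $H$ is positive definite. Thus (4.3) at $(1,0)$ gives $EM=\det(H+J_+)/\det A$, which is (iii). If $H$ is negative semidefinite, $\mathcal P_k$ is empty for $k<d$, and the coefficient of $x^d$ in (4.3) gives (iv).

For (v), $H=0$ makes $V_k=0$ for $k<d$. Conversely, if these $V_k$ vanish almost everywhere, then $\det(H+xJ_+)=x^d\det J_+$. Taking $x=1$ shows that $J_+$ is nonsingular. All eigenvalues of the symmetric matrix $J_+^{-1/2}HJ_+^{-1/2}$ are therefore zero, so $H=0$. ■

We now return to nonlinear RQ's with dependent observations.

**THEOREM 4.3.** *Assume* (Q.1)–(Q.3). *Let $n\to\infty$ so that the fractional part of $n\alpha$ has a limit in $(0,1)$. Then, for a nonrandom ball $U_0$, $n(\mathcal S_n-\hat\beta_n)\Rightarrow\mathcal S$. The law of $\mathcal S$ depends on the process only through the law of $(X_1,Y_1)$. With $H$ and $J$ as in* (3.3), *the following statements hold.*

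(i) *The criterion* (2.1) *has exactly one stationary point in $U_0$ with probability tending to one if and only if $H$ is positive semidefinite. The number of exact fits then satisfies*
$$Ex^Z\to\det(H+xJ)/\det(H+J),\qquad0\le x\le1.$$

(ii) *All stationary points in $U_0$ fit exactly $d$ observations with probability tending to one if and only if $H=0$.*

(iii) *If $H$ is negative semidefinite, the number of local minimizers in $U_0$ has a limit law with mean $\det J/\det(H+J)$. This mean exceeds one unless $H=0$.*

(iv) *If $P(Y_1<h(\beta,X_1)\mid X_1)=\alpha$ almost surely, then $H=0$. When $H=0$, uniqueness and $Z=d$ hold with probability tending to one without any restriction on $n\alpha$.*

**Proof.** Shrink $U$ so that $|h(u,x)-h(\beta,x)|\le\delta_0/2$, and condition on $\zeta$. Condition (M.1) holds almost surely, with $p_i$ a constant multiple of one plus the supremum in (Q.2).

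For a continuous compactly supported $g$, the integral of $g$ against the measure in (M.2) is
$$n^{-1}\sum_{i=1}^n\int g(r,\dot h(u_n,X_i),1)\,p(h(u_n,X_i)-\delta_nr\mid\zeta_i)\,dr.$$
Apply the ergodic theorem to the summand at $(u_n,\delta_n)=(\beta,0)$, for a countable dense family of $g$. Apply it also to the oscillation of $p(h(\beta,X_i)+\cdot\mid\zeta_i)$ on $[-1/l,1/l]$, whose mean tends to zero as $l\to\infty$. It follows that (M.2) holds almost surely. The measure $\nu$ is the law of $(\dot h(\beta,X_1),1)$, weighted by the conditional density of $Y_1$ given $X_1$ at $h(\beta,X_1)$. In particular $J_-=0$. The ergodic theorem also gives (M.3).

Case (b) applies with $\Delta=1$ and $b=-\alpha$. Put $\pi_1:=P(Y_1<h(\beta,X_1)\mid\zeta)$, which lies in $(0,1)$. The average in (M.4) converges to
$$E\,|1-\pi_1+\pi_1\exp\{\mathrm i\theta'\dot h(\beta,X_1)\}|,$$
simultaneously for all $\theta$ by equicontinuity. By (Q.3), this is less than one for $\theta\notin\mathbb G^\perp$.

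The radius of $U_0$ is chosen only to secure the inequalities (A.2). For a given radius, the upper limits of the normalized suprema in (A.2) are invariant under the shift of $\zeta$, because the $i$th observation contributes $O((1+p_i)/n)$ to them. They are therefore almost surely constant, and the radius can be taken nonrandom.

Theorems 4.1 and 4.2 now apply conditionally. Their limits do not depend on $\zeta$, so bounded convergence removes the conditioning. When $H=0$, every $\vartheta$ is allowed in case (b), and a subsequence argument gives (iv). ■

**Remark 4.1.** Any two stationary points in $U_0$ differ by $O_p(1/n)$, and this order is exact whenever uniqueness fails. Thus the ambiguity in the definition of a consistent nonlinear RQ is far smaller than its sampling error. The slow rates caused by long memory are carried by the centering $\beta_n$, which is a function of $\zeta$. They do not affect the cluster.

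**Remark 4.2.** By Theorem A.1(i), with probability tending to one the vectors $\dot h(u,X_i)$ at the exactly fitted observations are linearly independent at every point of $\mathcal S_n$. Hence (2.2) determines the rank scores of each stationary point uniquely, even when $Z<d$.

**Remark 4.3.** The means in (4.2) are those of the limit law. We do not assert convergence of moments, and we give no rate in Theorem 4.3(iv). The restriction on $n\alpha$ excludes flat segments of the kind shown by the median of an even sample. It holds for the LAD with $n$ odd.

## 5. EXAMPLES

**Example 1.** *Nonlinear Regression with L.R.D. Errors.* Let $Y_i=m_0(X_i)+G(\eta_i)$, where $\{X_i\}$ is stationary, ergodic, and independent of the stationary Gaussian sequence $\{\eta_i\}$. Suppose that $\{\eta_i\}$ has a spectral density bounded away from zero, as long memory fractional Gaussian noise does.

We may then write $\eta_i=\eta_i^0+\tau e_i$, where $\tau>0$ and the $e_i$ are independent standard normal variables, independent of the stationary Gaussian sequence $\{\eta_i^0\}$. That sequence has a spectral density and is therefore mixing. Hence $\zeta_i:=(X_i,\eta_i^0)$ is ergodic.

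Let $G$ be continuously differentiable. Suppose that a compact interval $C_0\subset G(\mathbb R)$ contains a $2\delta_0$-neighborhood of the range of $h(\beta,X_1)-m_0(X_1)$. Suppose also that $G^{-1}(C_0)$ is compact and that $G'\ne0$ on it. With $\phi$ the standard normal density,
$$p(y\mid\zeta_i)=\sum_{x;\ G(x)=y-m_0(X_i)}\frac{\phi((x-\eta_i^0)/\tau)}{\tau|G'(x)|}.$$
This is continuous, positive, and bounded on the required range, so (Q.2) holds.

In a correctly specified model, $h(\beta,\cdot)-m_0$ is the $\alpha$-quantile of the errors, and $G(x)=x^2$, of Hermite rank two, is allowed. Under (Q.1) and (Q.3), Theorem 4.3(iv) then shows that the exact fit property stated by Mukherjee (2000) holds with probability tending to one.

**Example 2.** *A Misspecified Median Regression.* Let $X_i$ and $\epsilon_i$ be uniform on $[-1,1]$, with the errors generated as in Example 1 by an increasing $G$. Put $q(x):=(3x^2-1)/2$ and, for $|\delta|<1/2$,
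$$Y_i=-2\delta q(X_i)+\epsilon_i,\qquad h(u,x)=u_1+u_2x+u_2^2q(x)/2.$$
Take $\alpha=1/2$ and $n$ odd. Because $P(Y_1<0\mid X_1)=1/2+\delta q(X_1)$, condition (Q.3) holds at $\beta=0$ with
$$H=\operatorname{diag}(0,\delta/5),\qquad J=\operatorname{diag}(1/2,1/6).$$
For $\delta>0$ the local minimizer is asymptotically unique, and it fits two observations with limiting probability $5/(5+6\delta)$. For $\delta<0$ the same expression is the mean of the limiting number of local minimizers.

**Example 3.** *Censored Regression Quantiles.* Let $Y_i=(X_i'\beta+\epsilon_i)^+$, where the $X_i=(1,\tilde X_i')'$ are independent and identically distributed (i.i.d.) and independent of the errors. Suppose that $X_1'\beta$ takes both signs. Suppose that $\tilde X_1$ has bounded support and a bounded density that is continuous at almost every point of the hyperplane $x'\beta=0$. The errors have $\alpha$-quantile zero and a density $f$ that is continuous and positive near zero. They are either i.i.d. or as in Example 1 with $0$ interior to $C_0$. In the second case we condition on $\{\eta_i^0\}$, as in the proof of Theorem 4.3.

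Put $r_1:=X'u$. Put $r_2:=X'u-Y$ if $Y>0$, and $r_2:=-1$ otherwise. Powell's loss is
$$\rho_\alpha(Y-(X'u)^+)=\alpha Y+\{I(Y=0)-\alpha\}r_1^++r_2^+.$$
Both switching functions lie within $\delta$ of zero with probability $O(\delta^2)$, and (M.1)–(M.3) follow by integration against the densities. On $X'\beta=0$, the coefficient $c_1$ equals $1-\alpha$ with probability $\alpha$ and $-\alpha$ with probability $1-\alpha$. Define
$$Q(\beta):=\lim_{\delta\downarrow0}(2\delta)^{-1}E[XX'I(|X'\beta|\le\delta)].$$
Then
$$H=0,\qquad J_-=\alpha(1-\alpha)Q(\beta),\qquad A=f(0)E[XX'I(X'\beta>0)].$$

The gradient at $\beta$ takes the values $0$, $-\alpha X$, and $(1-\alpha)X$. Its characteristic function has modulus one only if $\theta_2=\dots=\theta_d=0$ and $\theta_1,\alpha\theta_1\in2\pi\mathbb Z$. Thus (M.4) holds in case (a) for irrational $\alpha$. For rational $\alpha$ it holds in case (b), with $\Delta\mathbb Z=\mathbb Z+\alpha\mathbb Z$ and $b=0$. By Theorem 4.2(iii),
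$$EM=\det\{I+\alpha(1-\alpha)A^{-1}Q(\beta)\}.$$

For instance, let $\tilde X_1$ be uniform on $[-1,1]^{d-1}$ and let $\beta=(0,1,0,\dots,0)'$. With $\kappa:=\alpha(1-\alpha)/f(0)$,
$$EM=(1+4\kappa)(1+\kappa)^{d-2}.$$
For the censored LAD with standard normal errors and ten parameters, this is about 172.

**Example 4.** *The $k$-Means Criterion.* Let the $W_i\in\mathbb R^q$ be i.i.d., and let $\ell(u,w)=\min_{j\le k}|w-u_j|^2$. Let $\beta$ be a critical point of the expected loss, with distinct centers and with cells of probabilities $\pi_j>0$. Suppose that the hyperplanes bisecting the pairs of centers are distinct. Suppose that $W_1$ has bounded support and a bounded density that is continuous at almost every point of these hyperplanes. Finally, suppose that the Hessian $A$, computed by Pollard (1982), is positive definite.

The switching functions are $|w-u_j|^2-|w-u_l|^2$, $j<l$. Sign patterns that select no nearest center may be assigned any one of the pieces. We have $c=-1$ on the common face of two cells and $c=0$ on the rest of their bisector. Conditions (M.1)–(M.3) follow by integration against the density. Condition (M.4) holds in case (a), because $\theta'\psi=2\theta_j'(\beta_j-W)$ on the $j$th cell. Here $J_+=0$ and $H=\operatorname{diag}(2\pi_jI_q)$, so
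$$EM=\prod_{j=1}^k(2\pi_j)^q\Big/\det A.$$
For two centers and the uniform law on an interval, $EM=2$.

**Example 5.** *A Rectifier Network.* Let $h(u,x)=\sum_{j=1}^ms_j(u_j'x)^+$ with fixed signs $s_j$, and let $\ell=(Y-h(u,X))^2/2$. The data are i.i.d. with $Y=h(\beta,X)+\epsilon$. The error is bounded, centered, independent of $X$, and has a density. Suppose that $X$ satisfies the conditions of Example 3 for each $\beta_j$ and that the hyperplanes $\beta_j'x=0$ are distinct. Suppose also that $H=E[\dot h\dot h']$ is positive definite at $\beta$.

With $r_j=u_j'X$ we have $c_j=-s_j\epsilon$ on the $j$th hyperplane. Hence
$$J_+=J_-=\tfrac12E|\epsilon|\operatorname{diag}(Q(\beta_1),\dots,Q(\beta_m)),\qquad A=H.$$
Condition (M.4) holds in case (a), because $\theta'\psi=-\epsilon\,\theta'\dot h$. Therefore $EM=\det(I+H^{-1}J_-)$, which exceeds one as soon as some $Q(\beta_j)\ne0$.

## APPENDIX: LOCALIZATION AND POISSON APPROXIMATION OF THE CRITERION

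Throughout, (L.1) and (M.1)–(M.4) hold, $n$ is large, and $C$ denotes constants that do not depend on $n$, $u$, $K$, or $R$. Define
$$T_n(u):=\sum_i\psi(u,W_i),\qquad H_n(u):=n^{-1}\sum_i\dot\psi(u,W_i),$$
$$\Xi_n(u,v):=T_n(u+v)-\sum_i\nabla\ell_{\sigma(u,W_i)}(u+v,W_i).$$
Let $\Xi_n^*(u,v)$ be the set obtained on replacing $T_n(u+v)$ by $\partial L_n(u+v)$. The $i$th observation contributes nothing to $\Xi_n$ or $\Xi_n^*$ unless $\min_j|r_j(u,W_i)|\le B|v|$. By Taylor's formula,
$$|T_n(u+v)-T_n(u)-nH_n(u)v-\Xi_n(u,v)|\le Bn|v|^2. \tag{A.1}$$
The same inequality links each element of $\partial L_n(u+v)$ to the corresponding element of $\Xi_n^*(u,v)$.

**LEMMA A.1.**

(i) *Let $u$ be near $\beta$ and let $\delta$ be small. If $|r_j(u,w)|\le\delta$ and $|r_k(u,w)|>3B^2\delta$ for all $k\ne j$, then at $u$, uniformly in $w$,*
$$D_j=c_jr_j+O(\delta^2),\qquad\nabla D_j=c_ja_j+O(\delta).$$

(ii) *If $u_n\to\beta$ and $v_n\to0$, then $EH_n(u_n)\to H$ and $E\Xi_n(u_n,v_n)=nJv_n+o(n|v_n|)$.*

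**Proof.** Moving from $u$ along $\pm a_j$, we reach a zero $u^*$ of $r_j$ within distance $2B\delta$. The other signs are unchanged near $u^*$. By continuity of $\ell$, $D_j$ vanishes on the hypersurface $r_j=0$ near $u^*$. Hence $\nabla D_j(u^*)=c^*\nabla r_j(u^*)$ for some $c^*$. Taylor's formula gives $c_j=c^*+O(\delta)$ and (i).

The patterns at $u_n$ and $\beta$ differ with $\bar P_n$-probability $O(|u_n-\beta|)$, so $EH_n(u_n)\to H$. Next put $\delta=|v_n|$, and pass to a subsequence on which $v_n/\delta\to e$. Discard the event that two of the $|r_j|$ are at most $3B^3\delta$, and the event that $|r_j+a_j'v_n|\le B\delta^2$ for some $j$. By (M.2), both have $\bar P_n$-probability $o(\delta)$. Elsewhere, by (i), the summand of $\Xi_n$ is
$$\sum_j\{c_ja_j+O(\delta)\}\{I(r_j+a_j'v_n>0)-I(r_j>0)\}.$$
By (M.2), its $\bar P_n$-mean divided by $\delta$ tends to
$$\iint ca\{I(r+a'e>0)-I(r>0)\}\,dr\,d\nu=Je.\qquad■$$

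Put $\gamma:=1/(10\|A^{-1}\|)$. By Lemma A.1(ii), for every sufficiently small $U_0$, all large $n$, and $u,u+v\in U_0$,
$$|E\Xi_n(u,v)-nJv|\le\gamma n|v|,\qquad\|EH_n(u)-H\|\le\gamma,\qquad B|v|\le\gamma. \tag{A.2}$$
By (A.1), the map $u\mapsto u-A^{-1}\bar\psi_n(u)$ is then a contraction with constant $3/10$. It maps $U_0$ into itself for large $n$, because $\bar\psi_n(\beta)\to0$. This gives the unique zero $\beta_n$ and shows that $\beta_n\to\beta$. Lemma A.1(ii) also gives
$$n^{1/2}\bar\psi_n(\beta_n+n^{-1/2}z_n)\to Az\quad\text{whenever }z_n\to z. \tag{A.3}$$

Call a scale $K\in\{1,2,4,\dots\}$ *bad at* $u\in U_0$ if $|y-nJv|>2\gamma K$ for some $y\in\Xi_n^*(u,v)$ with $n|v|\le K$ and $u+v\in U_0$.

**LEMMA A.2.** *The probability that $K$ is bad at $u$ is at most $Ce^{-K/C}$.*

**Proof.** For a small fixed $\varepsilon$, take an $\varepsilon K/n$-net of the admissible $v$. Its cardinality is bounded in terms of $\varepsilon$ and $d$.

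At a net point $v^0$, $\Xi_n(u,v^0)$ is a sum of independent vectors bounded by $2B$. By (M.1), their second moments add up to $O(K)$. Bernstein's inequality and (A.2) give $|\Xi_n(u,v^0)-nJv^0|\le3\gamma K/2$, except with probability $Ce^{-K/C}$.

Let $N^0$ be the number of $i$ with $\min_j|r_j(u+v^0,W_i)|\le B\varepsilon K/n$. If $n|v-v^0|\le\varepsilon K$, every element of $\Xi_n^*(u,v)$ lies within $2B\varepsilon K+4BN^0$ of $\Xi_n(u,v^0)$. We have $EN^0\le C_1\varepsilon K$, with $C_1$ free of $\varepsilon$. Hence $N^0\le2C_1\varepsilon K$ except with probability exponentially small in $K$. Choose $\varepsilon$ so that $(2B+8BC_1+\|J\|)\varepsilon\le\gamma/2$. ■

Let $\mathcal U_n:=(\beta_n+n^{-1}\mathbb Z^d)\cap U_0$. For $u\in\mathcal U_n$ define
$$\mathcal I(u):=\{i\le n;\ \min_j|r_j(u,W_i)|\le Bn^{-1}\log^2n\}.$$
Let $\mathcal A(u)$ be the sigma field generated by $\mathcal I(u)$ and the observations with indices in $\mathcal I(u)$. Let $K(u)$ be the smallest scale $K$ such that no scale in $[K,\log^2n]$ is bad at $u$. Then $K(u)$ is $\mathcal A(u)$-measurable, and
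$$P(K(u)>K)\le Ce^{-K/C}. \tag{A.4}$$

Let $\Omega_n$ be the event that, at every $u\in\mathcal U_n$, no scale above $\log^2n$ is bad, $|\mathcal I(u)|\le\log^3n$, and $\|H_n(u)-EH_n(u)\|\le n^{-1/4}$. By Lemma A.2 and Bernstein's inequality, $P(\Omega_n^c)$ tends to zero faster than every power of $n$.

On $\Omega_n$, by (A.1) and (A.2), for $u\in\mathcal U_n$, $u+v\in U_0$, and $y\in\partial L_n(u+v)$,
$$|y-T_n(u)-nAv|\le7\gamma\max\{K(u),n|v|\}. \tag{A.5}$$
Because $|Av|\ge10\gamma|v|$, every stationary point $u+v$ in $U_0$ satisfies
$$n|v|\le C\{K(u)+|T_n(u)|\},\qquad|T_n(u)|\le C\{K(u)+n|v|\}. \tag{A.6}$$

The next lemma follows the Fourier method of Stone (1965). Let $\phi_\Sigma$ be the $N_d(0,\Sigma)$ density.

**LEMMA A.3.** *The matrix $\Sigma$ is positive definite. Let $u=\beta_n+n^{-1/2}z_n\in\mathcal U_n$ with $z_n\to z$. The following statements hold uniformly on $\{|\mathcal I(u)|\le\log^3n\}$.*

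(i) *$n^{d/2}P(|T_n(u)|\le K\mid\mathcal A(u))\le CK^d$ for $K\ge1$.*

(ii) *$n^{d/2}E[g(T_n(u))\mid\mathcal A(u)]\to\phi_\Sigma(Az)\int g\,d\omega$ for every continuous $g$ with compact support.*

**Proof.** A characteristic function at $\theta$ has modulus at least one minus half the variance of the linear form defined by $\theta$. Hence $\theta'\Sigma\theta=0$ would contradict (M.4) at small multiples of $\theta$.

Fix any sequence of conditioning values. Conditionally, the observations are independent. Those in $\mathcal I(u)$ are constants. The law of each other observation has changed in total variation by $P(i\in\mathcal I(u))$, and these probabilities add up to $O(\log^2n)$. Also, $\bar P_n|\psi(u,\cdot)-\psi(\beta,\cdot)|\to0$.

It follows from (A.3) and (M.3) that $T_n(u)$ has conditional mean $n^{1/2}Az+o(n^{1/2})$ and conditional covariance $n\Sigma+o(n)$. Condition (M.4) holds for its conditional summands. It does so uniformly on compact sets disjoint from $\mathbb G^\perp$, since their characteristic functions are uniformly Lipschitz.

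The conditional characteristic function of $T_n(u)$ therefore has three properties. It is exponentially small on such compact sets, by the inequality of arithmetic and geometric means. It is at most $e^{-n|\theta|^2/C}$ in modulus near zero, because the summands are bounded. At $n^{-1/2}\theta$ it tends to $\exp(\mathrm i\theta'Az-\theta'\Sigma\theta/2)$.

In case (b), subtract $\vartheta_n\to\vartheta$ from the first coordinate so that the sum lies in $\mathbb G$. Call a continuous integrable function on $\mathbb G$ band limited if its Fourier transform has compact support in $\mathbb R^d/\mathbb G^\perp$. For such a function, Fourier inversion and dominated convergence give the limit in (ii). They also bound the expectation by $Cn^{-d/2}$, uniformly over translates of the function. A nonnegative band limited function that exceeds one on a unit cube gives (i).

For compactly supported $g$, choose a strictly positive band limited $g_0$. By Fejér smoothing, choose a band limited $g_1$ with $\sup|g_1-g/g_0|\le\varepsilon$. The band limited functions $g_0(g_1\pm\varepsilon)$ enclose $g$, and their integrals differ by $2\varepsilon\int g_0$. Together with (i) and the uniform continuity of $g$, which allow $\vartheta_n$ to be replaced by $\vartheta$, this proves (ii). ■

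Let $t$ be a stationary point of $\Lambda_s$ with active set $S$, and let $\mathbf a$ have columns $a_p$, $p\in S$. Call $t$ *regular* if the vectors $c_pa_p$, $p\in S$, are linearly independent, their multipliers in (3.2) lie in $(0,1)$, and $H|\mathbf a^\perp$ is nonsingular. The next lemma is deterministic. It adapts the sensitivity argument of nonlinear programming (Fiacco and McCormick, 1968).

**LEMMA A.4.** *Fix $s$ and a configuration $\Pi$. Suppose that all stationary points of $\Lambda_s$ with $|t|\le R$ are regular and that none has $|t|=R$. Let*
$$\Lambda^n(t)=q_n(t)+\sum_pD_{np}(t)\{I(r_{np}(t)>0)-I(r_p>0)\},$$
*where $p$ runs over a finite part of $\Pi$ that includes every hyperplane meeting the ball. Suppose that $D_{np}=0$ where $r_{np}=0$ and that, in $C^2$ on the ball,*
$$q_n\to s't+\tfrac12t'Ht,\qquad r_{np}\to r_p+a_p't,\qquad D_{np}\to c_p(r_p+a_p't).$$
*Define stationarity for $\Lambda^n$ by multipliers, as in* (3.2). *Then the stationary set of $\Lambda_s$ in the ball is finite, and that of $\Lambda^n$ converges to it as a marked set. Corresponding points eventually have the same active set. A regular point is a local minimizer if and only if $c_p>0$ for all $p\in S$ and $H|\mathbf a^\perp$ is positive definite.*

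**Proof.** The multipliers lie in a compact set. Hence the stationary set of $\Lambda_s$ is closed, and it contains every limit of stationary points of the $\Lambda^n$.

Let $t^0$ be regular, with active set $S$ and multipliers $\lambda^0$. If $t$ is a stationary point of $\Lambda^n$ close to $t^0$, and $n$ is large, then $\sum_{p\in S}(\lambda_p-\lambda_p^0)c_pa_p$ is small. By linear independence, $\lambda_p\in(0,1)$ for all $p\in S$. So the active set of $t$ is exactly $S$, and $(t,(\lambda_p)_{p\in S})$ is a zero of the map
$$\Big(\nabla q_n(t)+\sum_p\{\lambda_p-I(r_p>0)\}\nabla D_{np}(t),\ \ (r_{np}(t))_{p\in S}\Big).$$
These maps converge in $C^1$ to an affine map, which is invertible by regularity. For large $n$ they have exactly one zero in a fixed neighborhood of $(t^0,\lambda^0)$. That zero gives a stationary point $t^n\to t^0$. Taking $\Lambda^n=\Lambda_s$ shows that $t^0$ is isolated. This proves finiteness and convergence with the same active sets.

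Near $t^0$, use as coordinates $y_p=r_{np}(t)$, $p\in S$, and the projection $z$ of $t$ on $\mathbf a^\perp$. The derivative of $\Lambda^n$ in $y_p$ is close to $(1-\lambda_p^0)c_p$ for $y_p>0$ and to $-\lambda_p^0c_p$ for $y_p<0$. If some $c_p<0$, then $t^n$ is not a local minimizer. Otherwise $\Lambda^n(y,z)>\Lambda^n(0,z)$ for small $y\ne0$.

The function $z\mapsto\Lambda^n(0,z)$ has a critical point at $t^n$, because each $\nabla D_{np}$, $p\in S$, is normal to $\{y=0\}$. Its Hessian tends to the nonsingular form $H|\mathbf a^\perp$. The stated criterion follows, both for $\Lambda_s$ and for $\Lambda^n$ with $n$ large. ■

**LEMMA A.5.**

(i) *For $\omega\otimes P$-almost every $(s,\Pi)$, the set $\mathcal S(s)$ is finite and all its points are regular.*

(ii) *Let $g\ge0$ be measurable on $\mathbb R^d$, and let $\mathcal P$ be a symmetric Borel set of $k$-tuples $(a_p,c_p)$. Let $\mathcal S^{\mathcal P}(s)$ consist of the stationary points with $k$ active hyperplanes whose tuple lies in $\mathcal P$. Then*
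$$\int E\sum_{t\in\mathcal S^{\mathcal P}(s)}g(t)\,\omega(ds)=\frac1{k!}\int_{\mathcal P}|V_k|\,d\nu^k\int g(t)\,dt.$$

**Proof.** We use the Mecke equation (Last and Penrose, 2017, Chapter 4). It states that the expected sum of a nonnegative symmetric function over the $k$-subsets of a Poisson process is $1/k!$ times its integral against the $k$-fold product of the intensity.

The $r$-coordinates have Lebesgue intensity. Hence, almost surely, the flat $E_S:=\{t;\ r_p+a_p't=0,\ p\in S\}$ is nonempty only if the $a_p$, $p\in S$, are linearly independent. Fix such a configuration and such a set $S$, with $|S|=k$.

The other hyperplanes divide $E_S$ into countably many cells. On each cell, (3.2) reads $s=\Theta(t,\lambda)$, where $\Theta$ extends to an affine map from the $d$-dimensional space $E_S\times\mathbb R^k$ to $\mathbb R^d$. Its linear part is block triangular with respect to $\mathbf a^\perp\oplus\operatorname{span}\mathbf a$. Therefore
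$$|\det\Theta|=|c_1\cdots c_k|\det(\mathbf a'\mathbf a)^{1/2}\,|\det(H|\mathbf a^\perp)|. \tag{A.7}$$

If a stationary point is not regular, then $s$ lies in the range of a singular $\Theta$, or in the image of a hyperplane $\{\lambda_p=0\}$ or $\{\lambda_p=1\}$. These images are countably many affine subspaces of dimension less than $d$. In case (a) they are $\omega$-null.

In case (b), the first coordinate of each $\nabla\ell_\sigma$ is constant in $u$, so the first row of $H$ vanishes. By Lemma A.1(i), $\nu$-almost everywhere $c\in\Delta\mathbb Z$ and the first coordinate of $a$ is 1. Thus
$$s_1\equiv-\sum_{p\in S}\lambda_pc_p\pmod\Delta. \tag{A.8}$$
If $s_1$ is not constant on one of the exceptional subspaces, its sections at fixed $s_1$ have dimension at most $d-2$ and are null. If $s_1$ is constant on it, every unconstrained multiplier has $c_p=0$. Then $s_1\in\Delta\mathbb Z$, and the subspace lies in a translate of the range of $H$. It misses the support of $\omega$ if $\vartheta\notin\Delta\mathbb Z$. It is a single point, and hence null, if $H=0$ and $d\ge2$. This proves regularity.

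At a fixed $t$, the sum in (3.2) is a Poisson integral with bounded integrand, mean $Jt$, and variance $O(|t|)$. The proof of Lemma A.2 applies to it, with Bernstein's inequality for Poisson integrals. So almost surely only finitely many scales are bad. As in (A.6), $\mathcal S(s)$ is then bounded. It is closed and consists of isolated points, so it is finite. This proves (i).

For (ii), only invertible maps $\Theta$ contribute. In case (a), change variables from $s$ to $(t,\lambda)$ on each cell and integrate over $\lambda\in(0,1)^k$. The set $S$ contributes
$$|\det\Theta|\int_{E_S}g\,d\mathrm{vol}_{d-k}. \tag{A.9}$$

In case (b), invertibility forces $k\ge1$ and $c_1\ne0$. Given $t$ and the other multipliers, (A.8) shows that exactly $|c_1|/\Delta$ values of $\lambda_1\in[0,1)$ put $s$ in the support of $\omega$. The change of variables assigns to each of them the weight $|\det\Theta|\,\Delta/|c_1|$. The endpoint $\lambda_1=0$ is negligible by (i). Hence (A.9) holds in this case too.

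Finally, the coarea formula gives
$$\int_{\mathbb R^k}\int_{E_S}g\,d\mathrm{vol}_{d-k}\,dr_1\cdots dr_k=\det(\mathbf a'\mathbf a)^{1/2}\int g(t)\,dt.$$
Combine this with (A.7), (A.9), and the Mecke equation. ■

**THEOREM A.1.**

(i) *With probability tending to one, $\mathcal S_n$ is finite and nonempty, and at each of its points the gradients of the vanishing switching functions are linearly independent. Also, $\sup_{x\in\mathcal S_n}|x-\beta_n|=O_p(n^{-1/2})$.*

(ii) *Let $g$ be continuous with compact support. Let $F$ be continuous on finite nonempty marked sets, with $|F(S)|\le1/|S|$, and put $F=0$ on infinite sets. Then, with $\xi$ as in Theorem* 4.1,
$$E\sum_{x\in\mathcal S_n}g(n^{1/2}(x-\beta_n))F(n(\mathcal S_n-x))\to\frac{Eg(\xi)}{|\det A|}\int E\sum_{t\in\mathcal S(s)}\chi(t)F(\mathcal S(s)-t)\,\omega(ds).$$

**Proof.** We have $T_n(\beta_n)=O_p(n^{1/2})$ and $K(\beta_n)=O_p(1)$. Hence (A.6) at $u=\beta_n$ gives the rate in (i). By (A.5), the correspondence
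$$v\mapsto v-(nA)^{-1}\partial L_n(\beta_n+v)$$
maps the ball of radius $C\{K(\beta_n)+|T_n(\beta_n)|\}/n$ into itself, with probability tending to one. Kakutani's fixed point theorem then provides a stationary point.

For a marked set $S$, put $\Psi(S):=\sum_{t\in S}\chi(t)F(S-t)$, so that $|\Psi|\le1$. Put $\Psi_R(S):=\Psi(S\cap\{|t|<R\})$. Let $u=\beta_n+n^{-1/2}z_n\in\mathcal U_n$ with $z_n\to z$, and write $S_u:=n(\mathcal S_n-u)$. The main step is to prove that
$$n^{d/2}E\Psi(S_u)\to\phi_\Sigma(Az)\int E\Psi(\mathcal S(s))\,\omega(ds). \tag{A.10}$$

*Localization.* Suppose that $\Omega_n$ occurs and that $S_u$ meets $[-1,1]^d$. By (A.6), $|T_n(u)|\le CK(u)$, and all of $S_u$ lies in the ball of radius $CK(u)$. Let $g_R$ be continuous with compact support, with $0\le g_R\le1$ and $g_R=1$ on $\{|s|\le R\}$. On $\Omega_n$, the variables $\Psi(S_u)$ and $\Psi_R(S_u)g_R(T_n(u))$ can therefore differ only if $CK(u)\ge R$ and $|T_n(u)|\le CK(u)$. Condition on $\mathcal A(u)$. Lemma A.3(i) and (A.4) give
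$$\limsup_n\,n^{d/2}E|\Psi(S_u)-\Psi_R(S_u)g_R(T_n(u))|\le Ce^{-R/C}. \tag{A.11}$$

*Poisson approximation.* Let $\Pi_n$ consist of the points $(nr_j,a_j,c_j)$, evaluated at $(u,W_i)$, for which $|r_j|\le Bn^{-1}\log^2n$. It is $\mathcal A(u)$-measurable and is a superposition of $n$ independent point processes. These are uniformly negligible on compact sets by (M.1). By (M.2), their total intensity converges vaguely to $dr\,d\nu$, and the sum of their probabilities of placing two points in a compact set tends to zero. These are the hypotheses of Grigelionis's theorem (Kallenberg, 2002, Theorem 16.18), which gives $\Pi_n\Rightarrow\Pi$.

Consider the finite measures $n^{d/2}g_R(T_n(u))I(\Omega_n)\,dP$. By Lemma A.3(ii), their images under $(T_n(u),\Pi_n)$ converge weakly to
$$\phi_\Sigma(Az)\,g_R(s)\,\omega(ds)\otimes P(\Pi\in\cdot).$$
By Lemma A.3(i), the event that one observation places two points in a given compact set remains negligible under these measures. Normalize them and apply Skorokhod's representation. We may then assume that $(T_n(u),\Pi_n)\to(s,\Pi)$ almost surely, and that on each compact set the points eventually come from distinct observations.

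On $\{|t|\le R\}$, the function $\Lambda^n(t):=n\{L_n(u+t/n)-L_n(u)\}$ now has the form in Lemma A.4, with
$$q_n(t)=n\sum_i\{\ell_{\sigma(u,W_i)}(u+t/n,W_i)-\ell(u,W_i)\},$$
$$r_{np}(t)=nr_j(u+t/n,W_i),\qquad D_{np}(t)=nD_j(u+t/n,W_i).$$
Here $p$ corresponds to the pair $(i,j)$, and $D_j$ is formed from the pattern at $u$. The required $C^2$ convergence follows from (L.1), Lemma A.1(i), and $H_n(u)\to H$. Stationarity for $\Lambda^n$ is the same as stationarity for $L_n$.

By Lemma A.5, almost everywhere the stationary points of $\Lambda_s$ are regular and avoid the sphere $|t|=R$. Lemma A.4 and bounded convergence give
$$n^{d/2}E[\Psi_R(S_u)g_R(T_n(u))]\to\phi_\Sigma(Az)\int E\Psi_R(\mathcal S(s))\,g_R(s)\,\omega(ds).$$
Let $R\to\infty$. The integrand is dominated by $\sum_{t\in\mathcal S(s)}\chi(t)$, which is integrable by Lemma A.5(ii), and $\mathcal S(s)$ is finite. Together with (A.11), this proves (A.10).

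*Summation over the grid.* Since (A.10) holds for every convergent sequence $z_n$, it holds uniformly on compact sets of $z$. The integer translates of $\chi$ add up to one, and $g$ is uniformly continuous. Hence the expectation in (ii) equals
$$\sum_{u\in\mathcal U_n}g(n^{1/2}(u-\beta_n))\,E\Psi(S_u)+o(1).$$
This is a Riemann sum with mesh $n^{-1/2}$. Its limit is
$$\int g(z)\phi_\Sigma(Az)\,dz\ \int E\Psi(\mathcal S(s))\,\omega(ds),$$
and the first factor is $Eg(\xi)/|\det A|$. This proves (ii).

It remains to prove finiteness and linear independence in (i). Replace $\Psi(S_u)$ by the indicator that $S_u$ meets $[-1,1]^d$ and that one of these two properties fails. The bound (A.11) holds for this indicator and its version restricted to $\{|t|<R\}$. By Lemma A.4, the restricted version tends to zero under the Skorokhod representation. So the indicator has expectation $o(n^{-d/2})$, uniformly on compact sets of $z$. Sum over the $O(n^{d/2})$ grid points with $n^{1/2}|u-\beta_n|\le R_0$, and then let $R_0\to\infty$, using the rate already proved. ■
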